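\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\lam}{\lambda}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\dv}{div}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\begin{document}
\title{\Large\bf The cost of contrast in subspace correction algorithms
for HDG methods for diffusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much a two-level or multilevel algorithm for hybridizable
discontinuous Galerkin (HDG) methods can gain by adapting its subspaces to a
diffusion tensor of contrast $\chi$. The meshes are simplicial and
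quasi-uniform, the dimension is $d=2,3$, the degree is fixed, and the
penalties are $O(h^{-1})$ independently of $\chi$. We consider stationary
subspace corrections with relaxation bounded away from two, whose correction
vectors have in total $m$ nonzero entries per unknown. Unless $m$ and the
coarse space are large enough for exact substructuring, the best convergence
factor for the worst tensor is $1-1/K$ with $K$ of order
$1+\chi m^{-2/(d-1)}$, up to explicit logarithms and for $m$ at least
logarithmic. The upper bound rests on a new eigenvalue count: for every
coefficient, overlapping Schwarz needs only $O(\chi^{(d-1)/2})$ global coarse
vectors per subdomain. The lower bound uses cellwise constant tensors with
eigenvalues $1$ and $\chi$. Both bounds also hold for conforming linear
elements.
\end{abstract}

\section{Introduction}

The HDG framework \cite{CGL} reduces a large family of mixed and
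discontinuous Galerkin methods to symmetric positive definite systems for
unknowns on the mesh faces. Multigrid methods for these systems were analyzed
in \cite{GT,CDGT} under regularity assumptions. Li, Xie and Zhang \cite{LXZ}
removed those assumptions, using the Xu--Zikatanov (X-Z) identity \cite{XZ}
and a conforming linear auxiliary space. They allow a general diffusion
tensor, but their constants depend on it.

For cellwise scalar coefficients, finite element matrices can be compared
with graph Laplacians independently of the jumps \cite{BHV}. For general
tensors the usual remedy is to adapt the subspaces to the coefficient.
Spectral coarse spaces \cite{GE,GenEO} do so, and recent methods of this kind
for anisotropic problems include \cite{SAWT,KSW,FLS}. They control the
convergence rate and let the complexity grow; such growth is reported in
\cite{KSW}. The standard a priori argument covers each subdomain by cubes that
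are smaller by a factor $\sqrt\chi$ and applies the Poincar\'e inequality, as
in \cite{BH}. This gives $\chi^{d/2}$ vectors per subdomain. Adapted multilevel
bases and sparse factors of the inverse were constructed in \cite{Ow,SSO}, with
constants depending on the contrast.

On the negative side, the near-kernel must split among the subspaces
\cite{LWXZ,Bh}. Kyng and Zhang \cite{KZ} proved that truss matrices and related
structured systems are as hard as general ones. Ye \cite{Ye} proved an
approximation lower bound for multiscale spaces built from local coefficient
information. To our knowledge, the optimal relation between contrast, sparsity
and convergence rate has not been determined.

We determine it, up to logarithms, for the model problem
\begin{equation}\label{model}
 -\dv(\bm a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
 \qquad \bm I\le\bm a\le\chi\bm I,
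\end{equation}
where $\Omega\subset\R^d$, $d=2,3$, is a Lipschitz polyhedron and $\bm a$ is
symmetric and measurable. The mesh is quasi-uniform and there are $N$
unknowns. An algorithm may use correction vectors with $mN$ nonzero entries in
total, and in addition any coarse space of dimension $N/r$. Its convergence
factor is $1-1/K$. Put $r_*=\min\{r,N^{1/d}\}$. The results, stated precisely
in Section \ref{ss:main}, are as follows.
\begin{itemize}
\item For every tensor one can achieve $K\lesssim1+\chi(L/m)^{2/(d-1)}$, where
$L=\log(2+r_*/m^{1/(d-1)})$, provided $m\ge CL$. In particular, the inverse
matrix is uniformly spectrally equivalent to $ZZ^t$ for some $Z$ with
$O(\chi^{(d-1)/2}N\log N)$ nonzero entries.
\item If $m\le c\,r_*^{d-1}$, there is a tensor for which every such algorithm
has $K\gtrsim\chi/m^{2/(d-1)}$. In three dimensions we lose a factor
$\log^6(2m)$ unless the sum of the correction operators is bounded.
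\item The restriction on $m$ is necessary: for $m\ge Cr_*^{d-1}$,
substructuring gives $K=1$.
\end{itemize}
Unlike \cite{LXZ}, we assume quasi-uniformity. We do not estimate the cost of
constructing the subspaces, and we prove no lower bound on the number of Krylov
iterations.

Several ideas come from elsewhere. Gaining one dimension through a trace
argument resembles the counting of harmonic functions in \cite{CM,LW}.
Polynomial smoothing of coarse vectors comes from smoothed aggregation
\cite{VMB}. Encoding linear relations by small gadgets is in the spirit of
\cite{KZ}. Other tools are credited where they are used.

Section \ref{s:pre} fixes the notation and recalls the HDG methods. Section
\ref{s:alg} describes the algorithms and proves the two bounds under two
assumptions. Section \ref{s:app} verifies these assumptions.

\section{Preliminaries}\label{s:pre}
\subsection{Notations}
Let $\mathcal T_h$ be a conforming, shape regular and quasi-uniform mesh of
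closed simplices, with largest diameter $h$. We write $x\lesssim y$ for
$x\le Cy$, and $x\sim y$ for $x\lesssim y\lesssim x$. Constants $c,C>0$ may
depend on $\Omega$, the mesh regularity and quasi-uniformity, the degree $k$,
the bound on $h\alpha_T$ and the number $\omega$ introduced below. They never
depend on $h,\bm a,\chi,m$ or $r$. The Euclidean norm is $|\cdot|$, and $\nnz$
counts nonzero entries.

\subsection{HDG framework}
Let $M_h$ consist of the functions that belong to $P_k(F)$ on each face $F$
and vanish on $\partial\Omega$. We consider the four families of \cite{LXZ},
with $\alpha_T$ constant on $\partial T$:
\begin{center}
\begin{tabular}{llll}
Type 1:&$V(T)=P_k$,&$\bm W(T)=P_k^d+\bm xP_k$,&$\alpha_T=0$;\\
Type 2:&$V(T)=P_{k-1}$,&$\bm W(T)=P_k^d$, $k\ge1$,&$\alpha_T=0$;\\
Type 3:&$V(T)=P_k$,&$\bm W(T)=P_k^d$,&$0<\alpha_T\lesssim h^{-1}$;\\
Type 4:&$V(T)=P_{k+1}$,&$\bm W(T)=P_k^d$,&$0<\alpha_T\lesssim h^{-1}$.
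\end{tabular}
\end{center}
Let $P^\partial$ be the facewise $L^2$ projection onto $P_k$. The condensed
energy is $h^{d-2}\sum_Ta_T(\lam)$, where
\begin{equation}\label{energy}
\begin{split}
h^{d-2}a_T(\lam)=\min_{v\in V(T)}\max_{\bm\tau\in\bm W(T)}\Big\{
&2\langle\lam,\bm\tau\cdot\bm n\rangle_{\partial T}-2(v,\dv\bm\tau)_T\\
&-(\bm a^{-1}\bm\tau,\bm\tau)_T
+\alpha_T\norm{P^\partial v-\lam}^2_{\partial T}\Big\}.
\end{split}
\end{equation}
Indeed, the optimality conditions in \eqref{energy} are the local HDG equations.

We identify $\lam\in M_h$ with its values at nodes inside the faces, taken from
a fixed unisolvent reference set. Thus $M_h=\R^N$ with $N\sim h^{-d}$; nodes on
$\partial\Omega$ carry the value zero. Define
\[
\lam^tA\lam=\norm\lam_A^2=\sum_Ta_T(\lam),\qquad
|\lam|_T^2=\sum_{\text{nodes }y,y'\in T}(\lam(y)-\lam(y'))^2 .
\]
Section \ref{s:alg} applies equally to conforming linear elements. Their nodes
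are the vertices, and $a_T(\lam)=h^{2-d}(\bm a\nabla\lam,\nabla\lam)_T$.

\begin{lem}\label{l:poin}
Let $q$ be a cube of side $\rho\ge h$, and $q^*$ the concentric cube of side
$5\rho$. There is a linear functional $m_q$, depending only on nodes within
distance $C\rho$ of $q$, such that
\[
\sum_{T\cap q\ne\emptyset}\ \sum_{\text{nodes }y\in T}|\lam(y)-m_q(\lam)|^2
\lesssim(\rho/h)^2\sum_{T\cap q^*\ne\emptyset}|\lam|_T^2 .
\]
\end{lem}
\begin{proof}
We use vertex averaging as in \cite[Lemma 3.5]{LXZ}. Let $\hat\lam$ be continuous
and piecewise linear, zero outside $\Omega$, and equal at each interior vertex
to the average of the nodal values in the adjacent cells. Comparing cells
across faces gives, for $x\in T$ and each node $y\in T$,
\[
|\lam(y)-\hat\lam(x)|^2+h^2\big|\nabla\hat\lam|_T\big|^2
\lesssim\sum_{T'\cap T\ne\emptyset}|\lam|^2_{T'}.
\]
Let $m_q(\lam)$ be the mean of $\hat\lam$ on the concentric cube of side $3\rho$,
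and apply the Poincar\'e inequality on that cube.
\end{proof}

\section{Two-level and multilevel algorithms}\label{s:alg}
\subsection{Algorithm description}
Fix $\omega\in[1,2)$. We solve $A\lam=g$ by the following iteration.
\begin{algorithm}\label{alg}
Choose a subspace $V_H\subset\R^N$ and finitely many matrices $Z_i$ with $N$
rows and $\norm{Z_i^tAZ_i}_2\le\omega$. One iteration performs the \emph{fine
steps}
\[
\lam\leftarrow\lam+Z_iZ_i^t(g-A\lam),\qquad i=1,2,\dots
\]
Any number of \emph{coarse steps} may be inserted. A coarse step adds an
element of $V_H$ that depends linearly on the residual, and does not increase
the $A$-norm of the error.
\end{algorithm}
All choices may depend on $A$. For $m\ge1$ and $1\le r\le\infty$, we speak of
an \emph{$(m,r)$-algorithm} if
\[
\sum_i\nnz(Z_i)\le mN,\qquad \dim V_H\le N/r .
\]
If $E$ is the error operator of one iteration, define $K\in[1,\infty]$ and
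$\Lambda$ by
\[
\norm E_A^2=1-\frac1K,\qquad
\Lambda=\max\Big\{1,\lam_{\max}\Big(\sum_iZ_iZ_i^tA\Big)\Big\}.
\]
Then $1-1/K$ is the convergence factor of the symmetrized iteration, as in the
X-Z identity.

A Gauss--Seidel update is a fine step with one column. An exact solve in a
subspace is a fine step whose columns form an $A$-orthonormal basis of it.
Damped Jacobi, block smoothing, Schwarz methods and Galerkin multigrid cycles
with such smoothers are all included. Every column is counted through its
representation on the finest mesh.

\subsection{Main results}\label{ss:main}
\begin{assumption}\label{as1}
For every cell, $|\lam|_T^2\lesssim a_T(\lam)\lesssim\chi|\lam|^2_T$.
\end{assumption}
Consider vectors indexed by $\{1,\dots,p\}^{d-1}$. A \emph{layer} is an
orthogonal matrix that applies plane rotations to disjoint pairs of
neighbouring indices and fixes the other entries. The second assumption says
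that the discretization can imitate a sequence of layers.
\begin{assumption}\label{as2}
Let $\chi\ge1$ and $p\le cN^{1/d}$, and let $U_1,\dots,U_D$ be layers with
$D\le30p$. There are a cellwise constant tensor with eigenvalues in
$\{1,\chi\}$, an integer $n_0\sim N/p^d$, and linear maps
$s_\beta^l:\R^N\to\R^{p^{d-1}}$, $1\le\beta\le n_0$, $0\le l\le D$, with the
following properties.
\begin{enumerate}
\item[(i)] $\sum_{\beta,l}\nnz(s^l_\beta(\lam))\le\nnz(\lam)$.
\item[(ii)] $\chi\sum_\beta\sum_{l\ge1}
 |s_\beta^l(\lam)-U_ls_\beta^{l-1}(\lam)|^2\lesssim\norm\lam_A^2$.
\item[(iii)] Every family of vectors with $s_\beta^l=U_ls_\beta^{l-1}$ is
attained by some $\lam$ with $\norm\lam_A^2\lesssim\sum_{\beta,l}|s_\beta^l|^2$.
\end{enumerate}
\end{assumption}
Section \ref{s:app} proves both assumptions for Types 1--4 of every fixed
degree and for conforming linear elements. Recall that $r_*=\min\{r,N^{1/d}\}$.

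\begin{thm}\label{t:up}
Let Assumption \ref{as1} hold, and put $L=\log(2+r_*/m^{1/(d-1)})$. If
$m\ge CL$, there is an $(m,r)$-algorithm with one fine step, $\Lambda=1$ and
\[
K\lesssim1+\chi\,(L/m)^{2/(d-1)} .
\]
If $m\ge Cr_*^{d-1}$, there is one with $K=1$.
\end{thm}

\begin{thm}\label{t:low}
Let Assumption \ref{as2} hold, and let $\chi\ge1$ and $1\le m\le c\,r_*^{d-1}$.
There is a cellwise constant tensor with eigenvalues in $\{1,\chi\}$ for which
every $(m,r)$-algorithm satisfies
\[
K\gtrsim\frac{\chi}{m^2}\quad(d=2),\qquad
K\gtrsim\frac{\chi}{m\,\min\{\Lambda,\log^6(2m)\}}\quad(d=3).
\]
\end{thm}

The two bounds agree up to constants when $L$ is bounded and, for $d=3$,
$\Lambda$ is bounded. They also give the price of uniform convergence.

\begin{cor}\label{cor}
Let both assumptions hold, and put $n_*=\min\{\sqrt\chi,r,N^{1/d}\}$. Every
tensor in \eqref{model} admits an $(m,r)$-algorithm with $\Lambda=1$,
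$K\lesssim1$ and
\[
m\lesssim n_*^{d-1}\log(2+r_*/n_*).
\]
Conversely, suppose that every such tensor admits an $(m,r)$-algorithm with
$K\le K_0$ and, if $d=3$, $\Lambda\le K_0$. Then $m\ge c(K_0)\,n_*^{d-1}$.
\end{cor}

\begin{rem}\rm
Consider a Galerkin V-cycle with a fixed number of Gauss--Seidel sweeps. Suppose
that the dimension drops by a fixed factor per level, and that the basis
functions of each level have bounded overlap. The first $\ell$ levels have
$m=O(\ell)$, and the remaining ones form a coarse step with $r$ exponential in
$\ell$. For a suitable fixed $\ell$ and large $N$, Theorem \ref{t:low} gives
$K\gtrsim\chi$, however the prolongations are chosen.
\end{rem}

\begin{rem}\rm
The number $mN$ measures the supports of the correction vectors. A recursive
implementation may use fewer operations. Chebyshev and conjugate gradient
acceleration are not instances of Algorithm \ref{alg}. For $d=3$, repeating a
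fixed cycle $m$ times already gains a factor $m$; the point of Theorem
\ref{t:up} in that case is that a single additive step suffices.
\end{rem}

\subsection{Convergence analysis}
\subsubsection{Proof of Theorem \ref{t:up}}
Here orthogonality, adjoints and operator inequalities refer to the $A$-inner
product, and $P_X$ is the orthogonal projection onto $X$. A \emph{coordinate
subspace} is the span of a set of nodal basis vectors.

Let $t\ge1$ be an integer, $\rho\ge h$ and $R=t\rho$. For $z\in\mathbb Z^d$ let
$V_z$ be the coordinate subspace of the nodes in the box $Rz+[0,2R]^d$. For a
coordinate subspace $U$ put
\[
G_U=4^{-d}\sum_zP_{V_z\cap U},\qquad n_U=\#\{z:V_z\cap U\ne\{0\}\}.
\]
Spaces $V_z$ with distinct indices congruent modulo $4$ are orthogonal, so
$0\le G_U\le I$. The main step is the following count.

\begin{lem}\label{l:count}
Let Assumption \ref{as1} hold with $\chi=t^2$. There is a constant
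$\gamma\in(0,1)$ such that $G_U|_U$ has at most $Cn_Ut^{d-1}$ eigenvalues below
$\gamma$.
\end{lem}
\begin{proof}
\emph{Shifted partitions of unity.} Let $\eta$ be continuous and piecewise
linear, with $\eta=1$ on $[\rho,R]$ and $\eta=0$ outside $(0,R+\rho)$. For
$0\le i<t$ put
\[
\psi_{z,i}(x)=\prod_{j=1}^d\eta(x_j-Rz_j-i\rho).
\]
Then $\sum_z\psi_{z,i}=1$, $|\nabla\psi_{z,i}|\lesssim1/\rho$, and $\psi_{z,i}$
is supported in $Rz+[0,2R]^d$. Let $\mathcal Q_i$ be the set of cubes
$\rho(\zeta+[0,1]^d)$, $\zeta\in\mathbb Z^d$, for which some
$\zeta_j\equiv i\pmod t$. Outside these cubes $\psi_{z,i}$ is locally constant.
Each cube belongs to at most $d$ of the sets $\mathcal Q_i$. Hence the forms
\[
e_i(v)=\sum_{q\in\mathcal Q_i}\ \sum_{T\cap q^*\ne\emptyset}|v|_T^2
\quad\text{satisfy}\quad\sum_ie_i(v)\le C_1\norm v_A^2 .
\]
For each $i$, at most $C_2n_Ut^{d-1}$ of the functionals $m_q$,
$q\in\mathcal Q_i$, are nonzero on $U$.

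Suppose $u_i\in U$ and $m_q(u_i)=0$ for all $q\in\mathcal Q_i$. With products
taken at the nodes, put $v_z=t^{-1}\sum_i\psi_{z,i}u_i\in V_z\cap U$. Then
$\sum_zv_z=t^{-1}\sum_iu_i$. On a cell $T$, split $\psi_{z,i}$ into its value at
one point and a remainder of size $O(h/\rho)$. The remainder vanishes unless $T$
meets a cube of $\mathcal Q_i$. This happens for a set $I_T$ of $O(1)$ indices
$i$. Therefore
\[
a_T(v_z)\lesssim\frac1t\sum_ia_T(u_i)
+\frac{\chi}{t^2}\,\frac{h^2}{\rho^2}
 \sum_{i\in I_T}\ \sum_{\text{nodes }y\in T}u_i(y)^2 .
\]
Each cell meets $O(1)$ boxes, and $\chi=t^2$. By Lemma \ref{l:poin},
\begin{equation}\label{split}
\sum_z\norm{v_z}_A^2\lesssim\frac1t\sum_i\norm{u_i}_A^2+\sum_ie_i(u_i).
\end{equation}

\emph{Choice of the $u_i$.} Let $X\subset U$ be any nonzero subspace of dimension
$M\ge4C_2n_Ut^{d-1}$. The traces of the forms $e_i$ on $X$ sum to at most $C_1M$.
So these forms have, in total, at most $tM/4$ eigenvalues above $4C_1/t$. Let
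$X_i$ be the span of the remaining eigenvectors of $e_i$, intersected with the
kernels of all $m_q$, $q\in\mathcal Q_i$. Then $t^{-1}\sum_i\dim X_i\ge M/2$.

Thus $t^{-1}\sum_iP_{X_i}$ has trace at least $M/2$ on $X$. It has an eigenvector
$u\in X$ with eigenvalue $\mu\ge1/2$. Put $u_i=\mu^{-1}P_{X_i}u$. Then
\[
u=\frac1t\sum_iu_i,\qquad \norm{u_i}_A\le2\norm u_A,\qquad
e_i(u_i)\le\frac{16C_1}t\norm u_A^2 .
\]
By \eqref{split}, $u=\sum_zv_z$ with $\sum_z\norm{v_z}_A^2\lesssim\norm u^2_A$.
The Cauchy--Schwarz inequality in
$\norm u_A^2=\sum_z(P_{V_z\cap U}u,v_z)_A$ gives
$(G_Uu,u)_A\ge\gamma\norm u_A^2$ with a constant $\gamma$. Consequently $X$
cannot be spanned by eigenvectors with eigenvalues below $\gamma$.
\end{proof}

Take $U=\R^N$ and $t=\lceil\sqrt\chi\rceil$. The lemma shows that, for any
$R\ge th$, a global coarse space with $O(\chi^{(d-1)/2})$ vectors per box gives
overlapping Schwarz a bounded condition number. For $h\le R<th$ the same count
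follows by fixing the $O((R/h)^{d-1})$ nodal values per box near the hyperplanes
of the grid $R\mathbb Z^d$.

The next lemma is nested dissection \cite{Ge}, written in terms of a basis.

\begin{lem}\label{l:nd}
Let $U$ be a coordinate subspace, and take a cubic grid of spacing $2^jh$. Let
$U^j\subset U$ correspond to the nodes at distance more than $h$ from the grid
hyperplanes. Then $U^j$ has an orthonormal basis with
$O(2^{j(d-1)}\dim U)$ nonzero entries.
\end{lem}
\begin{proof}
Dyadic refinement of the grid gives spaces $\{0\}=U^0\subset\dots\subset U^j$.
Each $U^i$ is the orthogonal sum of its parts in the cubes of side $2^ih$. In
each such cube, $U^{i-1}$ has codimension $O(2^{i(d-1)})$ in $U^i$. Choose
orthonormal bases of the complements cube by cube, and sum over $i$.
\end{proof}

\begin{lem}\label{l:multi}
Let Assumption \ref{as1} hold with $\chi=t^2$, and let $J\ge0$ be an integer.
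There are matrices $Z$ and $Z_H$ such that
\[
c\,I\le(ZZ^t+Z_HZ_H^t)A\le I,\qquad \nnz(Z)\lesssim(J+1)t^{d-1}N .
\]
The matrix $Z_H$ has $O(N/(2^Jt))$ columns, and none if $2^Jt\ge N^{1/d}$.
\end{lem}
\begin{proof}
For $0\le\ell\le J$, let $G_\ell$ be the operator $G_{\R^N}$ for $\rho=2^\ell h$,
and put $R_\ell=2^\ell th$. Level $J+1$ has one box, containing all nodes, and
$G_{J+1}=I$. With an integer $n\ge1$ to be fixed, put
\[
S_\ell=(I-G_\ell)^n,\quad E_{-1}=I,\quad E_\ell=S_\ell E_{\ell-1},\quad
X_\ell=E_{\ell-1}^*G_\ell E_{\ell-1}.
\]
Since $G_\ell\le I-S_\ell^2\le2nG_\ell$, telescoping gives
\begin{equation}\label{tele}
\frac1{2n}I\le\sum_{\ell=0}^{J+1}X_\ell\le I .
\end{equation}
We compress each $X_{\ell+1}$ with an error that is small relative to $X_\ell$.

Let $Q$ be a box of level $\ell+1$, with coordinate subspace $V_Q$. Let $U$
correspond to the nodes within $3nR_\ell$ of $Q$ in the maximum norm, and form
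$G_U$ with the boxes of level $\ell$. One application of $G_\ell$ enlarges a
support by at most $3R_\ell$. Hence $S_\ell=(I-G_U)^n$ on $V_Q$.

Let $Y\subset U$ be spanned by the eigenvectors of $G_U$ with eigenvalues below
$\gamma$. Put $Y_Q=P_{V_Q}Y$ and $P'_Q=P_{V_Q}-P_{Y_Q}$. The range of $P_Q'$ lies
in $U\ominus Y$, so
\[
S_\ell P_Q'S_\ell\le(I-G_U)^nP_{U\ominus Y}(I-G_U)^n
\le\gamma^{-1}(1-\gamma)^{2n}G_U .
\]
The sum of the operators $G_U$ over all $Q$ is at most $Cn^dG_\ell$. Define
$X'_{\ell+1}$ by replacing each $P_{V_Q}$ in $G_{\ell+1}$ by $P_{Y_Q}$ in the
formula for $X_{\ell+1}$. For a sufficiently large constant $n$,
\[
0\le X_{\ell+1}-X_{\ell+1}'\le Cn^d(1-\gamma)^{2n}X_\ell\le\tfrac12X_\ell .
\]
With $X_0'=X_0$, \eqref{tele} yields $(4n)^{-1}I\le\sum_\ell X'_\ell\le I$.

It remains to count entries. Each box of level $0$ lies well inside a cube of
side $O(th)$. By Lemma \ref{l:nd}, $X_0=Z_0Z_0^tA$ with
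$\nnz(Z_0)\lesssim t^{d-1}N$. The columns for $X_{\ell+1}'$ are multiples of
$S_0\cdots S_\ell\varphi$, where $\varphi$ runs through orthonormal bases of the
spaces $Y_Q$. They are supported within $6nR_\ell$ of $Q$. For $\ell<J$, Lemma
\ref{l:count} gives $\dim Y_Q\lesssim t^{d-1}$. Each of these levels therefore
contributes $O(t^{d-1}N)$ entries to $Z$.

The last level has $O\big((1+N(2^Jt)^{-d})t^{d-1}\big)$ columns. If
$2^Jt<N^{1/d}$ they form $Z_H$. Otherwise we append them to $Z$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{t:up}.}
Diagonalize each $a_T$ with respect to $|\cdot|_T^2$, modulo constants, and
replace every eigenvalue $\mu$ by $\min\{\mu,t^2\}$. The assembled matrix
$\tilde A$ satisfies Assumption \ref{as1} with contrast $t^2$. As quadratic
forms, $\tilde A\le A\lesssim(1+\chi/t^2)\tilde A$. Apply Lemma \ref{l:multi} to
$\tilde A$, and scale $B=ZZ^t+Z_HZ_H^t$ so that $\lam_{\max}(BA)=1$.

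Perform an exact correction in $V_H=\operatorname{range}Z_H$ and then the fine
step $Z$. After the first step the error is annihilated by $Z_H^tA$, so the second
acts as $I-BA$. Hence
\begin{equation}\label{Kt}
K\le1/\lam_{\min}(BA)\lesssim1+\chi/t^2 .
\end{equation}
Take the least $J\ge0$ with $2^Jt\ge Cr_*$. Then $\dim V_H\le N/r$ and
\begin{equation}\label{mt}
\nnz(Z)\lesssim Nt^{d-1}\log(2+r_*/t).
\end{equation}
Now choose $t=\lfloor(m/(C'L))^{1/(d-1)}\rfloor$, which is positive if
$m\ge C'L$. The right side of \eqref{mt} is
$O\big(Nm(L+\log(C'L))/(C'L)\big)$. So $\nnz(Z)\le mN$ for a large constant $C'$,
and the first assertion follows.

For the second, apply Lemma \ref{l:nd} with $U=\R^N$. The codimension of $U^j$ is
$O(2^{-j}N+N^{1-1/d})$. If $r\le cN^{1/d}$, it is at most $N/r$ for some
$2^j\lesssim r$. Otherwise some $2^j\lesssim r_*$ and a translation of the grid
give $U^j=\R^N$. Exact corrections in $U^j$ and in $V_H=(U^j)^\perp$ solve the
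system. \qed

\subsubsection{Proof of Theorem \ref{t:low}}
Let $\varphi_1,\varphi_2,\dots$ be the columns of all the matrices $Z_i$, listed
with repetitions.

\begin{lem}\label{l:slow}
Suppose $e\ne0$ is $A$-orthogonal to $V_H$ and
$\sum_j(e,\varphi_j)_A^2\le\delta\norm e_A^2$. Then $K\ge(2-\omega)/(4\delta)$.
\end{lem}
\begin{proof}
Start from the error $e$. Let $e_i$ be the error before the $i$th fine step, and
put $\Delta=\norm e_A^2-\norm{Ee}_A^2$. That step lowers the squared error by at
least $(2-\omega)|Z_i^tAe_i|^2$, and coarse steps do not raise it. Coarse
corrections are orthogonal to $e$, so
\[
\Delta\le2(e,e-Ee)_A=2\sum_i(Z_i^tAe)\cdot(Z_i^tAe_i)
\le2\sqrt\delta\,\norm e_A\sqrt{\Delta/(2-\omega)} .
\]
Finally, $1/K\le\Delta/\norm e_A^2$.
\end{proof}

We now build a sequence of layers through which no sparse vector can travel far.
Kashin's theorem \cite{Ka} provides an absolute constant $\kappa>0$ and, for
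every $w$, an orthogonal $w\times w$ matrix $O$ with
\begin{equation}\label{kashin}
\norm x_1+\norm{Ox}_1\ge\kappa\sqrt w\,|x|\qquad(x\in\R^w).
\end{equation}
Changing the signs of columns preserves \eqref{kashin}. We may therefore assume
that $O$ is a product of at most $2w$ one-dimensional layers. This is parallel
Givens elimination \cite{SK}: entry $(i,j)$, $i>j$, is removed by a rotation of
rows $i-1,i$ at time $w-i+2j-1$.

Let $p=2^\nu$ and let $w$ divide $p$. Partition $\{1,\dots,p\}^{d-1}$ into cubic
groups of side $w$. A \emph{plateau} consists of $w$ identity layers. A
\emph{mixer of width $w$} acts on all groups simultaneously. For $d=2$ it consists
of a plateau, $O$, and a plateau. For $d=3$ it consists of four plateaus,
separated by $O$ in the first index, $O$ in the second index, and $O^{-1}$ in the
first index. It has at most $10w$ layers.

For $0\le j\le\nu$, let $w_j$ be the largest power of two not exceeding
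$\max\{1,2^j(1+\nu-j)^{-2}\}$. Thus $w_0=1$ and $w_\nu=p$. A \emph{segment of
height $0$}, or \emph{leaf}, is one identity layer. A segment of height $j\ge1$
consists of two segments of height $j-1$, its children, with a mixer of width $w_j$
between them. Its length is at most
\[
2^j\Big(1+10\sum_{i=1}^jw_i2^{-i}\Big)\le30\cdot2^j .
\]
Let $U_1,\dots,U_D$ be the segment of height $\nu$, called the \emph{root}. It
has $p$ leaves.

For arbitrary vectors $s^0,\dots,s^D$ and a segment $I$, put
\[
x^l=(U_l\cdots U_1)^{-1}s^l,\qquad \bar x=\frac1p\sum_{l\text{ leaf}}x^l,
\]
\[
\sigma_I=\sum_{l\in I}\nnz(s^l),\qquad
\varepsilon_I^2=\sum_{l\in I}|x^l-x^{l-1}|^2=\sum_{l\in I}|s^l-U_ls^{l-1}|^2 .
\]
For the root we omit the subscript. A segment of height $j$ is \emph{sparse} if
$\sigma_I<c_1w_j^d$, and \emph{dense} otherwise. Here $c_1\in(0,1]$ is a small
absolute constant.

\begin{lem}\label{l:mix}
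If $I$ is sparse and has height $j\ge1$, then every $x\in\R^{p^{d-1}}$ satisfies
\begin{equation}\label{mix}
|x|^2\lesssim w_j^{-1}\sum_l|x^l-x|^2,
\end{equation}
where $l$ runs over the plateaus of the central mixer of $I$. If the root is
sparse, then
\begin{equation}\label{fk}
|\bar x|^2\lesssim p^{-2}\,\Gamma\sigma\varepsilon^2,\qquad
\Gamma=p\ \ (d=2),\qquad\Gamma=(1+\nu)^6\ \ (d=3).
\end{equation}
\end{lem}
\begin{proof}
Write $w=w_j$. Collect the entries of $U_l\cdots U_1x$ in one group, on all
these plateaus, into a vector $y$ with $2^{d-1}w^d$ entries. We claim that
$\norm y_1\gtrsim w^{d/2}|y|$. For $d=2$ this is \eqref{kashin}. For $d=3$, $y$
consists of $w$ copies of $\Phi X\Phi^t$, where $\Phi=\binom IO$ and $X$ is a
$w\times w$ matrix. As in \cite{IS}, \eqref{kashin} and Minkowski's inequality give
\begin{align*}
\norm{\Phi X\Phi^t}_1&\ge\kappa\sqrt w\sum_i|\mathrm{row}_i(\Phi X)|\\
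&\ge\kappa\sqrt w\Big(\sum_i\norm{\mathrm{col}_i(\Phi X)}_1^2\Big)^{1/2}
\ge\kappa^2w|X|,
\end{align*}
with entrywise norms. This proves the claim.

The positions where $s^l$ is nonzero contribute at most $(c_1w^d)^{1/2}|y|$ to
$\norm y_1$. For small $c_1$, the other entries of $y$ therefore have Euclidean
norm $\gtrsim|y|$. They are also entries of $U_l\cdots U_1(x-x^l)$. Summing over
the groups proves \eqref{mix}. Taking $x=x^l$ with $l\in I$, we obtain
\begin{equation}\label{sup}
\max_{l\in I}|x^l|\lesssim2^{j/2}\varepsilon_I .
\end{equation}

Now let the root be sparse. Among the sparse segments with a dense child, take
the maximal ones. They are disjoint. They contain every leaf with $x^l\ne0$,
because such a leaf is dense. If $I$ is one of them and has height $j$, then
$\sigma_I\ge c_1w_{j-1}^d$, and so
\[
8^j\lesssim2^{(3-d)j}(1+\nu-j)^{2d}\sigma_I\lesssim\Gamma\sigma_I .
\]
Since $I$ has $2^j$ leaves, \eqref{sup} gives
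\[
p|\bar x|\lesssim\sum_I(\Gamma\sigma_I)^{1/2}\varepsilon_I
\le(\Gamma\sigma)^{1/2}\varepsilon .\qedhere
\]
\end{proof}

\noindent{\bf Proof of Theorem \ref{t:low}.}
Let $p$ be the least power of two with $p^{d-1}\ge C_3m$, where $C_3$ is a large
constant. If the constant $c$ in the theorem is small, Assumption \ref{as2}
applies to the layers above. Take the tensor it provides. Define
$\bar x_\beta(\lam)$, $\sigma_\beta(\lam)$ and $\varepsilon_\beta(\lam)$ from the
vectors $s_\beta^l(\lam)$.

Consider any $(m,r)$-algorithm. Call $(j,\beta)$ sparse or dense according to the
root for $s^l_\beta(\varphi_j)$. By (i), there are at most
$mN/(c_1p^d)\lesssim mn_0$ dense pairs. Put $M=n_0p^{d-1}\sim N/p$. For
$\xi=(\xi_\beta)\in\R^M$ define
\[
f_\xi(\lam)=\sum_\beta\xi_\beta\cdot\bar x_\beta(\lam).
\]
Let $\mathcal Z$ be the space of those $\xi$ for which $f_\xi$ vanishes on $V_H$
and $\xi_\beta\cdot\bar x_\beta(\varphi_j)=0$ for every dense pair. Choosing first
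$C_3$ large and then $c$ small, each kind of condition removes at most $M/4$
dimensions. Thus $\dim\mathcal Z\ge M/2$. By Bessel's inequality, some member
$\xi$ of an orthonormal basis of $\mathcal Z$ satisfies
\begin{equation}\label{avg}
\sum_jf_\xi(\varphi_j)^2\le\frac2M\,\Sigma,\qquad
\Sigma=\sum_{(j,\beta)\text{ sparse}}|\bar x_\beta(\varphi_j)|^2 .
\end{equation}

We bound $\Sigma$ in two ways. Since $\norm{\varphi_j}_A^2\le\omega$, (ii) gives
$\varepsilon_\beta(\varphi_j)^2\lesssim1/\chi$. By \eqref{fk} and (i),
\[
\Sigma\lesssim\frac{\Gamma mN}{p^2\chi}\sim M\,\frac{\Gamma m}{p\chi}.
\]
Next, each entry of $x^l_\beta-\bar x_\beta$ is a linear functional $F$ with
$F(\lam)^2\le D\varepsilon_\beta(\lam)^2\lesssim(p/\chi)\norm\lam_A^2$. By the
definition of $\Lambda$, $\sum_jF(\varphi_j)^2\lesssim\Lambda p/\chi$. Applying
\eqref{mix} to the root with $x=\bar x_\beta(\varphi_j)$ gives
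\[
\Sigma\lesssim M\Lambda p/\chi .
\]

Define $e$ by $(e,\cdot)_A=f_\xi$; it is orthogonal to $V_H$. By (iii), some
$\lam$ has $x_\beta^l(\lam)=\xi_\beta$ for all $l,\beta$, and
$\norm\lam_A^2\lesssim p$. As $f_\xi(\lam)=1$, we get $\norm e_A^2\gtrsim1/p$. By
\eqref{avg}, Lemma \ref{l:slow} applies with
\[
\delta\lesssim\chi^{-1}\min\{\Gamma m,\Lambda p^2\}.
\]
Since $p^{d-1}\sim m$, this is the assertion. \qed

\medskip
The first part of Corollary \ref{cor} follows from \eqref{Kt} and \eqref{mt} with
$t=\lceil\sqrt\chi\rceil$ if $\sqrt\chi\le r_*$, and from the case $K=1$ otherwise.
For the second part, either $m>c\,r_*^{d-1}$ or Theorem \ref{t:low} applies.

\section{Applications}\label{s:app}
We now verify the two assumptions. Lengths are rescaled so that $h=1$; this does
not change the forms $a_T$.

\subsection{Local energies}
For Type 1, the variable $v$ in \eqref{energy} only enforces $\dv\bm\tau=0$, and
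divergence-free Raviart--Thomas fields lie in $P_k^d$. So the same energy results
from $V(T)=P_{k-1}$ and $\bm W(T)=P_k^d$, where $P_{-1}=\{0\}$. We may thus assume
$\bm W(T)=P_k^d$ and $P_{k-1}\subset V(T)$ for all four types.

\begin{pro}
Types 1--4 satisfy Assumption \ref{as1} for every tensor in \eqref{model}.
\end{pro}
\begin{proof}
Every facewise $P_k$ function with zero mean on $\partial T$ is the normal trace
of a divergence-free field in $P_k^d$ of comparable norm. Such fields give the
lower bound in \eqref{energy}. For the upper bound, take $v$ equal to the mean of
$\lam$ on $\partial T$ and use $\bm a^{-1}\ge\chi^{-1}\bm I$.
\end{proof}

For Assumption \ref{as2} we choose subspaces $S_T\subset\R^d$, with orthogonal
projections $\Pi_T$, and set
\begin{equation}\label{tensor}
\bm a|_T=\bm I+(\chi-1)\Pi_T .
\end{equation}
Let $\bm D_T$ be the space of divergence-free fields in $P_k(T;S_T)$. Call $\lam$
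\emph{admissible on $T$} if
$\langle\lam,\bm\tau\cdot\bm n\rangle_{\partial T}=0$ for all $\bm\tau\in\bm D_T$.

\begin{lem}\label{l:loc}
For all $\lam$ and all $\bm\tau\in\bm D_T$,
\begin{equation}\label{stiff}
\chi\langle\lam,\bm\tau\cdot\bm n\rangle_{\partial T}^2
\le a_T(\lam)\norm{\bm\tau}_T^2 .
\end{equation}
If $\lam$ is admissible on $T$, then $a_T(\lam)\lesssim\norm\lam_{\partial T}^2$.
\end{lem}
\begin{proof}
For \eqref{stiff}, test \eqref{energy} with multiples of $\bm\tau$. Now let $\lam$
be admissible. If $S_T\ne\{0\}$, integration along a unit vector of $S_T$ gives a
uniformly bounded right inverse of $\dv:P_k(T;S_T)\to P_{k-1}$. Hence there is
$v\in P_{k-1}$ with $\norm v_T\lesssim\norm\lam_{\partial T}$ such that
$\langle\lam,\bm\tau\cdot\bm n\rangle_{\partial T}-(v,\dv\bm\tau)_T$ vanishes on
$P_k(T;S_T)$. If $S_T=\{0\}$, take $v=0$. On $P_k^d$ this functional is bounded by
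$C\norm\lam_{\partial T}\norm{(\bm I-\Pi_T)\bm\tau}_T$. Since
$\norm{(\bm I-\Pi_T)\bm\tau}_T^2\le(\bm a^{-1}\bm\tau,\bm\tau)_T$ and
$\alpha_T\lesssim1$, \eqref{energy} gives the result.
\end{proof}

\subsection{Circuits and their placement in the mesh}\label{ss:circ}
A \emph{circuit} is a graph of maximum degree three whose vertices are
\emph{junctions} and \emph{gates}. Junctions carry real values. An edge between
two junctions prescribes that their values are equal. A gate is adjacent to three
junctions and prescribes
\begin{equation}\label{gate}
z=\theta y+(1-\theta)x,\qquad\theta\in[1/4,3/4],
\end{equation}
for their values. The defects in these equations are the \emph{residuals}.

A \emph{signal} is the difference $x-g$ of two junction values; we call $g$ its
reference value. For $|\mu|\le1/4$, the four gates
\[
u_1=(\tfrac12+\mu)x+(\tfrac12-\mu)g,\quad u_2=\tfrac12(x+g),\quad
u_3=\tfrac12(y+u_1),\quad u_3=\tfrac12(y'+u_2)
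\]
compute $y'=y+\mu(x-g)$. Values can be copied through trees of junctions. Sixteen
such operations therefore apply any plane rotation to two signals, leaving their
reference values unchanged. Only the parameters $\theta$ depend on the rotation.

This circuit can be made planar by the usual crossover with three gates
\cite{Mc}:
\[
u=\tfrac12(x+y),\qquad u=\tfrac12(x+y'),\qquad u=\tfrac12(y+x').
\]
Its graph is planar with terminals in the cyclic order $x,y',x',y$, and it
enforces $x'=x$ and $y'=y$. We obtain a planar tile of fixed size, with inputs on
one side and outputs on the opposite side.

Given layers $U_1,\dots,U_D$, arrange $p^{d-1}$ pairs of wires in parallel, and
insert a tile for each rotation. Put a new junction on each wire at the start and
after each layer, and read the signals $s^l$ there. The resulting circuit has two
properties.
\begin{enumerate}
\item[(C1)] For any junction values, $\sum_l|s^l-U_ls^{l-1}|^2$ is at most a
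constant times the sum of the squared residuals.
\item[(C2)] Signals with $s^l=U_ls^{l-1}$ are attained with zero residuals, by
values whose squares sum to $O(\sum_l|s^l|^2)$.
\end{enumerate}
Both follow tile by tile. In (C2), take all reference values to be zero.

After its edges are subdivided, a fixed planar graph of maximum degree three can
be drawn in a lattice box of fixed size, with its terminals in the required
positions. In three dimensions we use one drawing for each of the two directions
of a pair of neighbouring indices. So the circuit has a subdivision in a lattice
cube of side $O(p)$. This remains true if each gate is first replaced by a fixed
planar graph of maximum degree three with three terminals on its outer face. Take
lattice spacing $H=100$. If $p\le cN^{1/d}$, then $n_0\sim N/p^d$ disjoint copies
fit into the rescaled domain, at distance at least $H$ from its boundary.

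\begin{lem}\label{l:emb}
This lattice graph has a subdivision in the dual graph of $\mathcal T_h$, and also
one in the graph of mesh vertices and edges. Each lattice point is represented
within distance $H/4+1$ of itself, and each lattice edge by a path of bounded
length.
\end{lem}
\begin{proof}
The cells meeting a connected open subset of the domain are connected through
faces. For a lattice point $a$, let $X_a$ be the set of cells meeting the open ball
$B(a,H/4)$. For an edge $ab$, take a shortest path from $X_a$ to $X_b$ among the
cells meeting the open $1$-neighbourhood of $[a,b]$. It stays within distance $2$
of $[a,b]$, and outside the balls of radius $H/4-1$ about $a$ and $b$. So these
paths are disjoint, and only their ends lie in the sets $X_a$.

In a spanning tree of $X_a$, take the minimal subtree joining the at most three
ends. Represent $a$ by their median if there are three, and otherwise by any
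vertex of this subtree. Quasi-uniformity bounds all lengths. For the second graph,
use the vertices of the same sets of cells.
\end{proof}

\subsection{HDG methods with piecewise constant coefficients}
\begin{pro}\label{p:hdg}
Types 1--4 satisfy Assumption \ref{as2} for every fixed $k$.
\end{pro}
\begin{proof}
\emph{Step 1: three kinds of cells.} Unused cells have $S_T=\{0\}$. For $S_T$
spanned by a vector $\bm b$, the space $\bm D_T$ consists of the fields $q\bm b$
with $q\in P_k$ constant along $\bm b$.

A \emph{junction cell} has $S_T=\R^d$. There $\lam$ is admissible exactly when it
is constant on $\partial T$. The value of the junction is the mean of $\lam$ on one
chosen face. By \eqref{stiff}, $\lam$ differs from this value by
$O((a_T(\lam)/\chi)^{1/2})$ on $\partial T$.

A \emph{transport cell} connects two faces $F_0,F_1$, with opposite vertices
$v_0,v_1$. Take $\bm b=v_1-v_0$, which is tangent to the other faces. Projection
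along $\bm b$ maps $F_1$ affinely onto $F_0$. Admissibility means that
$\lam|_{F_0}$ and $\lam|_{F_1}$ agree under this map.

A \emph{splitter} connects $F_0$ to $F_1$ and $F_2$. Take $\bm b=v_*-v_0$, with
$v_*$ on the edge $v_1v_2$. Projection along $\bm b$ maps $F_1$ and $F_2$ onto two
parts of $F_0$, whose ratio we can choose. For $d=3$, $\bm b$ is tangent to the
fourth face, and the cut joins $v_*$ to the remaining vertex, called the
\emph{apex}. Admissibility means that $\lam|_{F_0}$ is the $L^2$ projection onto
$P_k(F_0)$ of the function assembled from $\lam|_{F_1}$ and $\lam|_{F_2}$.

\emph{Step 2: a gate.} A single splitter imposes too many conditions when $k>0$.
We therefore replace each gate by a ladder. A main path runs from the junction $z$
to the junction $x$ through $3k+1$ branch points. From each branch point a rung
leads to a new junction, and from there to a common path of junctions attached to
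$y$. This graph is planar, and it can be reflected to fit either cyclic order of
$x,y,z$. Embed the whole graph by Lemma \ref{l:emb}. Junctions become junction
cells, and the cells inside paths become transport cells. Distinct junction cells
share no face.

Let $F$ be the first face of a main path. For $d=3$, label its vertices $1,2,3$.
Along the path, give each new vertex the label of the vertex it replaces. Among
the $3k+1$ branch cells, some $k+1$ have apexes with the same label; select them.
For $d=2$, select any $k+1$. The selected cells become splitters. The other branch
cells become transport cells along the main path, and their rungs are removed by
setting $S_T=\{0\}$ on the paths. For the first $k$ splitters, keep the rung only
as far as its new junction. For the last one, keep the whole rung.

The projections now partition $F$ into $k+2$ intervals, or into $k+2$ sectors with
a common apex. Parametrize them by intervals $I_1,\dots,I_{k+2}$ partitioning
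$[0,1]$. The first $k$ lead to otherwise unconnected junctions, $I_{k+1}$ leads to
$y$, and $I_{k+2}$ leads to $x$. The integrals of $q\in P_k(F)$ over these parts
have the form $\int_{I_i}\phi$ with $\phi\in P_k(0,1)$, and every $\phi$ occurs.
For $d=3$, use affine coordinates $(\varrho(1-s),\varrho s)$ centred at the apex.
Then $\phi(s)$ is proportional to $\int_0^1q\,\varrho\,d\varrho$, and the
homogeneous polynomials of degree $k$ already give every $\phi$.

Let each of the first $k$ cuts remove half of the remaining interval. A nonzero
$\phi\in P_k$ with zero integrals on $I_1,\dots,I_k$ has a root inside each of them.
It therefore has a strict sign on the closed interval that remains. These
polynomials thus form a one-dimensional space. Let $\phi_0$ be its element with
integral one over the remaining interval, and place the last cut so that
\begin{equation}\label{theta}
\int_{I_{k+1}}\phi_0=\theta,\qquad\int_{I_{k+2}}\phi_0=1-\theta .
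\end{equation}
There are finitely many arrangements of the intervals, and $\theta$ lies in a
compact set. The bounds below are therefore uniform.

\emph{Step 3: the energy controls the residuals.} Choose a bounded $q\in P_k(F)$
corresponding to $\phi_0$. Starting with flux density $q$ on $F$, continue it
through the transport cells and splitters by bounded fields $\bm\tau\in\bm D_T$
with matching normal components. Sum
$\langle\lam,\bm\tau\cdot\bm n\rangle_{\partial T}$ over these cells. Intermediate
faces cancel. On the end faces, replace $\lam$ by the junction values, with the
error given in Step 1. The first $k$ rungs have zero total flux and drop out. By
\eqref{theta} and \eqref{stiff}, the residual of \eqref{gate} is at most
$C\chi^{-1/2}$ times the energy norm on the ladder. Here the junction of the last
rung is compared with $y$ by sending a constant flux along the paths between them.
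The same argument treats every edge between two junctions. Each cell is used
$O(1)$ times, so (C1) gives (ii). Distinct signals are read on distinct faces,
which gives (i).

\emph{Step 4: exact values have small energy.} Let all residuals vanish. In a gate,
the functional $(y-z)\int_{I_{k+1}}\phi+(x-z)\int_{I_{k+2}}\phi$ vanishes at
$\phi_0$. It is thus a linear combination of the integrals over $I_1,\dots,I_k$.
So there are values $y_i=O(|x|+|y|)$ for the first $k$ rungs with
\[
\sum_{i=1}^k(y_i-z)\int_{I_i}\phi+(y-z)\int_{I_{k+1}}\phi
+(x-z)\int_{I_{k+2}}\phi=0\qquad(\phi\in P_k).
\]
Give isolated junctions the value zero. Make $\lam$ equal to the junction value on
all faces of each junction cell, and along the retained rungs and the paths between
junctions. On each main path define $\lam$ backwards from $x$, by the admissibility
conditions. The result on $F$ is the projection of the step function with values
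$y_1,\dots,y_k,y,x$. By the last display it equals $z$, as required. Set $\lam=0$ on
all other faces. Then $\lam$ is admissible on every cell, and it is bounded by the
nearby junction values. Lemma \ref{l:loc} and (C2) give (iii).
\end{proof}

\subsection{Weak Galerkin methods and conforming linear elements}
Consider weak Galerkin methods with the spaces and penalties of Types 2--4. For a
cellwise constant tensor, multiplication by $\bm a$ preserves $P_k^d$, so their
condensed energy is \eqref{energy}. This gives Assumption \ref{as2}. Assumption
\ref{as1} follows by comparison with $\bm a=\bm I$.

\begin{pro}
Conforming linear elements satisfy Assumptions \ref{as1} and \ref{as2}.
\end{pro}
\begin{proof}
Assumption \ref{as1} is immediate. For Assumption \ref{as2}, embed the circuits of
Section \ref{ss:circ} in the graph of mesh vertices and edges. Let $v$ represent a
gate. Follow each of its three paths from the far end, and stop at the first
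neighbour of $v$. This gives distinct vertices $v_1,v_2,v_3$ in the link of $v$,
which is connected. Take a shortest path in the link joining two of them, say $v_1$
to $v_2$; it avoids $v_3$. Extend the first path along it up to the vertex before
$v_2$, and extend the third path to $v$. The three paths are disjoint and end at the
vertices of a mesh triangle.

For each edge of a path, assign its direction to one cell containing it. For each
gate triangle with vertices $v_x,v_y,v_z$, assign $v_z-\theta v_y-(1-\theta)v_x$ to
one cell containing it. Let $S_T$ be the span of the vectors assigned to $T$, and use
\eqref{tensor}. For each assigned $\bm b$, the number $\bm b\cdot\nabla\lam$ is the
defect of the corresponding equation, and it is $O(|\Pi_T\nabla\lam|)$. With (C1)
this proves (ii), and (i) is clear. Given values with zero residuals, extend them as
constants along the paths and by zero to the other vertices. Then
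$\Pi_T\nabla\lam=0$ on every cell, and (C2) gives (iii).
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BH} M. Bebendorf, W. Hackbusch, Existence of $\mathcal H$-matrix
approximants to the inverse FE-matrix of elliptic operators with
$L^\infty$-coefficients, Numer. Math., 95 (2003).
\bibitem{Bh} S. S. Bhattacharjee, Parameter-robust subspace correction with
multiple semidefinite penalties, arXiv:2608.30265.
\bibitem{BHV} E. Boman, B. Hendrickson, S. Vavasis, Solving elliptic finite element
systems in near-linear time with support preconditioners, SIAM J. Numer. Anal., 46
(2008).
\bibitem{CDGT} B. Cockburn, O. Dubois, J. Gopalakrishnan, S. Tan, Multigrid for an
HDG method, IMA J. Numer. Anal., 34 (2014).
\bibitem{CGL} B. Cockburn, J. Gopalakrishnan, R. Lazarov, Unified hybridization of
discontinuous Galerkin, mixed, and continuous Galerkin methods for second order
elliptic problems, SIAM J. Numer. Anal., 47 (2009).
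\bibitem{CM} T. H. Colding, W. P. Minicozzi II, Weyl type bounds for harmonic
functions, Invent. Math., 131 (1998).
\bibitem{FLS} M. S. Fabien, S. Liu, M. Sarkis, A nonoverlapping spectral additive
Schwarz method for interior penalty discontinuous Galerkin discretizations of
anisotropic elliptic problems, arXiv:2609.30639.
\bibitem{GE} J. Galvis, Y. Efendiev, Domain decomposition preconditioners for
multiscale flows in high-contrast media, Multiscale Model. Simul., 8 (2010).
\bibitem{Ge} A. George, Nested dissection of a regular finite element mesh, SIAM J.
Numer. Anal., 10 (1973).
\bibitem{GT} J. Gopalakrishnan, S. Tan, A convergent multigrid cycle for the
hybridized mixed method, Numer. Linear Algebra Appl., 16 (2009).
\bibitem{IS} P. Indyk, S. Szarek, Almost-Euclidean subspaces of $\ell_1^N$ via
tensor products: a simple approach to randomness reduction, APPROX-RANDOM, 2010.
\bibitem{Ka} B. S. Kashin, Diameters of some finite-dimensional sets and classes of
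smooth functions, Izv. Akad. Nauk SSSR Ser. Mat., 41 (1977).
\bibitem{KSW} O. A. Krzysik, B. S. Southworth, G. A. Wimmer, A black-box, multilevel
algebraic preconditioning framework for conforming finite elements,
arXiv:2607.07485.
\bibitem{KZ} R. Kyng, P. Zhang, Hardness results for structured linear systems,
arXiv:1705.02944.
\bibitem{LWXZ} Y.-J. Lee, J. Wu, J. Xu, L. Zikatanov, Robust subspace correction
methods for nearly singular systems, Math. Models Methods Appl. Sci., 17 (2007).
\bibitem{LXZ} B. Li, X. Xie, S. Zhang, Analysis of a two-level algorithm for HDG
methods for diffusion problems, arXiv:1502.04371.
\bibitem{LW} P. Li, J. Wang, Counting dimensions of $L$-harmonic functions, Ann. of
Math., 152 (2000).
\bibitem{Mc} W. F. McColl, Planar crossovers, IEEE Trans. Comput., 30 (1981).
\bibitem{Ow} H. Owhadi, Multigrid with rough coefficients and multiresolution
operator decomposition from hierarchical information games, SIAM Rev., 59 (2017).
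\bibitem{SK} A. H. Sameh, D. J. Kuck, On stable parallel linear system solvers,
J. ACM, 25 (1978).
\bibitem{SSO} F. Sch\"afer, T. J. Sullivan, H. Owhadi, Compression, inversion, and
approximate PCA of dense kernel matrices at near-linear computational complexity,
Multiscale Model. Simul., 19 (2021).
\bibitem{SAWT} B. S. Southworth, H. Al Daas, G. A. Wimmer, E. Threlfall, Algebraic
multigrid with overlapping Schwarz smoothers and local spectral coarse grids for
least squares problems, arXiv:2601.04112.
\bibitem{GenEO} N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein,
R. Scheichl, Abstract robust coarse spaces for systems of PDEs via generalized
eigenproblems in the overlaps, Numer. Math., 126 (2014).
\bibitem{VMB} P. Van\v ek, J. Mandel, M. Brezina, Algebraic multigrid by smoothed
aggregation for second and fourth order elliptic problems, Computing, 56 (1996).
\bibitem{XZ} J. Xu, L. Zikatanov, The method of alternating projections and the
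method of subspace corrections in Hilbert space, J. Amer. Math. Soc., 15 (2002).
\bibitem{Ye} C. Ye, An order-one lower bound on the error of scalable generalized
multiscale finite element space constructions, arXiv:2607.13888.
\end{thebibliography}
\end{document}
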